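# On the Number of Attributes Needed by Fixed-Radius Algorithms for Sparse Graph Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In attributed graph alignment, the users of two correlated graphs are matched with the help of publicly labelled attributes. The polynomial-time algorithms of Wang, Zhang, Wang and Wang require $\Omega(\log n)$ nats of attribute information per user. We determine how far this requirement can be lowered by algorithms of fixed radius $r$, which score each pair of users by an arbitrary function of their $r$-hop neighborhoods and output a maximum-weight assignment. We study exact alignment in the attributed Erdős–Rényi pair model, with fixed subsampling probabilities in $(0,1)$ and an intersection graph of mean degree $\lambda\log n$ for fixed $\lambda>1$.

When the attribute density $q\le 1/2$ is constant or vanishes slowly, radius one has a sharp threshold at $\log\log n$ nats. For $r\ge2$, the threshold number of attributes has the order of the $(r+1)$-fold iterated logarithm of $n$, and we locate it up to one integer. When $q=(\log n)^{-\kappa+o(1)}$, with $\kappa\in(0,\infty]$ outside an explicit countable set, we find the threshold sharply for $r<\kappa+1$ and up to a constant factor otherwise. The lower bounds hold regardless of running time, and a polynomial-time algorithm matches them.

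## I. Introduction

Graph alignment asks for the correspondence between the vertices of two correlated graphs. Its standard application is de-anonymization, where an anonymized social network is matched against a public one. In *attributed* graph alignment, the users also carry publicly labelled attributes, such as the films they have rated.

We consider the attributed Erdős–Rényi pair model $\mathcal G(n,p,s_{\rm u};m,q,s_{\rm a})$ of [2]. A base graph on $n$ users and $m$ attributes has user–user edge probability $p$ and user–attribute edge probability $q$. It is subsampled twice, at rates $s_{\rm u}$ and $s_{\rm a}$ for the two kinds of edges.

Wang, Zhang, Wang and Wang [1] gave two polynomial-time algorithms for $p,q=o(1)$ and constant $s_{\rm u},s_{\rm a}$. Both begin by identifying some users, called anchors, from attributes alone. AttrRich then counts anchors among the neighbors of each remaining pair. It succeeds when $mqs_{\rm a}^2=\Omega(\log n)$ and $mqs_{\rm a}^2+nps_{\rm u}^2\ge(1+\epsilon)\log n$, which matches the converse of [2] to first order. AttrSparse treats $mqs_{\rm a}^2=o(\log n)$ and $nps_{\rm u}^2\ge\log n+\omega(1)$. It requires
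$$mqs_{\rm a}^2\log(1/q)=\Omega(\log n),\tag{1}$$
and for $np=\Theta(\log n)$ it explores neighborhoods of radius $\Theta(\log n/\log\log n)$. The left side of (1) is asymptotically the mutual information between a user's two attribute sets.

This raises two questions. *How far can (1) be lowered by an algorithm that, like AttrRich, looks only one hop away? What does each further hop buy?*

We answer both in the sparse regime $nps_{\rm u}^2\sim\lambda\log n$, with fixed $\lambda>1$ and $s_{\rm u},s_{\rm a}\in(0,1)$. In the table, $I$ and $\rho$ are the mutual information and correlation coefficient of the two copies of one user–attribute edge, and $\log^{(j)}$ is the $j$-fold iterated logarithm. Section III gives the exact conditions on $q$ and the constants $\mu^*$ and $k$.

| Attribute density $q$ | Radius | Threshold for exact alignment |
|---|---|---|
| constant or slowly vanishing | $r=1$ | $mI=\log\log n$ |
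| | $r=2$ | $s_{\rm u}^2(1+\rho^2)^m=2\log\log n$ |
| | $r\ge3$ | $s_{\rm u}^2(1+\rho^2)^m=\log^{(r)}n$ |
| $(\log n)^{-\kappa+o(1)}$, $\kappa$ not exceptional | $r<\kappa+1$ | $mqs_{\rm a}^2(nps_{\rm u}^2)^{r-1}=\mu^*$ |
| | $r>\kappa+1$ | $m^k=\Theta(\log^{(r-\lfloor\kappa\rfloor)}n)$ |

Below each threshold, every radius-$r$ algorithm fails. Above it, a polynomial-time one succeeds, however small the constant $s_{\rm u}$ is.

The closest algorithmic follow-up to [1] is [3], which allows vanishing correlation but needs $m=n^{\Omega(1)}$. Information-theoretic thresholds for Gaussian attributes appear in [4], [5]. Without attributes, sparse graphs can be aligned in polynomial time when $s_{\rm u}^2$ exceeds Otter's constant $0.338\ldots$ [6], [7], and there is low-degree evidence of hardness below it [8], [9]. Iterated logarithms have a precedent in the noise levels tolerated by the algorithms of [10], [11]. We know of no earlier published lower bound for fixed-radius attributed alignment.

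Several of our tools have earlier sources. Comparing branches through a tree likelihood ratio follows Ganassali, Lelarge and Massoulié [12]. The spectral formula in Lemma 7 is a version of formulas of Ganassali, Massoulié and Semerjian [13] and of Bai and Hsing [14]; see also [15]. Gaussian limits for such problems appear in [13], [15]. Counting misleading transpositions by a second moment is used in [16].

## II. Model

***Graph generation.*** In the base graph, each pair of users is joined with probability $p$ and each user–attribute pair with probability $q$, all independently. The graphs $G_1$ and $G_2$ independently retain each user–user edge with probability $s_{\rm u}$ and each user–attribute edge with probability $s_{\rm a}$. A uniform permutation $\Pi^*$ of the users turns $G_2$ into $G_2'$. *Exact alignment* means recovering $\Pi^*$ from $(G_1,G_2')$. In the proofs, $\Pi^*$ is the identity.

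***Standing assumptions.*** Throughout,
$$s_{\rm u},s_{\rm a}\in(0,1),\ \lambda>1,\ r\ge1\text{ are fixed},\qquad nps_{\rm u}^2=(\lambda+o(1))\log n,\qquad 0<q\le\tfrac12.\tag{2}$$
Algorithms know the parameters. Logarithms are natural, and w.h.p. means with probability $1-o(1)$. We write
$$s=s_{\rm u},\qquad d=np,\qquad K=(1-s)^{-3}.$$
Fix $\Delta=\Theta(\log n)$ so that $\mathrm{Poi}(d)$ and $\mathrm{Binom}(n,p)$ each exceed $\Delta$ with probability at most $n^{-10}$.

The two indicators of a user–attribute edge have correlation $\rho=s_{\rm a}(1-q)/(1-qs_{\rm a})\in[s_{\rm a}/2,s_{\rm a}]$. Their mutual information satisfies $I=\Theta(q\log(1/q))$, and $I\sim qs_{\rm a}^2\log(1/q)$ as $q\to0$.

***Radius-$r$ algorithms.*** Distances are measured along user–user edges. The *radius-$r$ view* of a user is the rooted graph induced by the users within distance $r$. Each of these users is labelled by its attribute set, and user names are erased.

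Let $U_i$ and $V_j$ be the views of $i$ in $G_1$ and of $j$ in $G_2'$. A *radius-$r$ algorithm* is given by any real function $f$, which may depend on the parameters. It outputs a uniformly random maximizer of $\sum_i f(U_i,V_{\pi(i)})$ over permutations $\pi$.

We say that radius $r$ *fails* if every such algorithm achieves exact alignment with probability $o(1)$. It *suffices* if one of them succeeds w.h.p. in time polynomial in $n$ and $m$. Since attributes can be ignored, failure persists when $m$ decreases and sufficiency persists when $m$ increases.

***Pair laws.*** For the law $P$ of a pair of discrete random elements, let $Q$ be the product of its marginals, and put
$$L=P/Q,\qquad \chi(P)=\mathsf E_PL,\qquad J(T)=\mathsf E_P\min(L,T).$$
For $a>0$ and any $H\ge0$ with $\mathsf E_QH\le1$, the definitions give
$$P(L\le H/a)\le 1/a,\qquad Q(L\ge a)\le 1/a,\tag{3}$$
$$\mathsf E_Q(L-a)_+\le P(L>a)\le J(a)/a,\qquad \mathsf E_Q\min(L,a)^2\le J(a).\tag{4}$$

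***Bags and trees.*** Suppose both marginals of $P$ equal $\nu$. Define $\mathsf BP$ as the law of two multisets, called *bags*, formed as follows. Draw $\mathrm{Poi}(ds^2)$ independent pairs from $P$, and put their first and second coordinates in the first and second bag. Then add to each bag $\mathrm{Poi}(ds(1-s))$ independent *private* items from $\nu$. Summing over the possible pairings gives its likelihood ratio:
$$L_{\mathsf B}(\{x_1,\dots,x_a\},\{y_1,\dots,y_b\})=e^{ds^2}\sum_M(1-s)^{a+b-2|M|}\prod_{(u,v)\in M}\frac{L(x_u,y_v)}d.\tag{5}$$
Here $M$ ranges over partial matchings between $[a]$ and $[b]$.

Grow a Galton–Watson tree with $\mathrm{Poi}(d)$ offspring to depth $t$, and add attributes and subsample as in the model. Let $P_t$ be the law of the root's two views, with associated $Q_t,L_t,J_t$. Thus $P_0$ is the law of one user's two attribute sets, and $\chi(P_0)=(1+\rho^2)^m$. Poisson thinning gives
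$$P_{t+1}=P_0\otimes\mathsf BP_t,\qquad L_{t+1}=L_0L_{\mathsf B}.\tag{6}$$

## III. Main results

**Theorem 1 (Common attributes).** *Assume (2) and $\log(1/q)=o(\log^{(2)}n/\log^{(3)}n)$. Define*
$$\Gamma_1=\frac{mI}{\log^{(2)}n},\qquad \Gamma_2=\frac{s_{\rm u}^2(1+\rho^2)^m}{2\log^{(2)}n},\qquad \Gamma_r=\frac{s_{\rm u}^2(1+\rho^2)^m}{\log^{(r)}n}\quad(r\ge3).$$
*For every fixed $\epsilon\in(0,1)$, radius $r$ fails if $\Gamma_r\le1-\epsilon$ and suffices if $\Gamma_r\ge1+\epsilon$.*

For $r\ge2$ and small $\epsilon$, this leaves at most one integer $m$ undecided.

**Theorem 2 (Rare attributes).** *Assume (2) and $\log(1/q)/\log\log n\to\kappa\in(0,\infty]$. Assume that $\kappa$ is not of the form $a+1/b$ with integers $0\le a\le r-1$ and $b\ge1$. Put*
$$h=\min(r-1,\lfloor\kappa\rfloor),\qquad\gamma=\kappa-h,\qquad k=\lfloor1/\gamma\rfloor,$$
*so that $h=r-1$ and $k=0$ when $\kappa=\infty$.*

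*(a) Let $r<\kappa+1$, and define $\mu^*$ by $\mathsf P(\mathrm{Poi}(\mu^*)>k)=1/\lambda$. For every fixed $\epsilon\in(0,1)$, radius $r$ fails if*
$$mqs_{\rm a}^2(nps_{\rm u}^2)^{r-1}\le(1-\epsilon)\mu^*,$$
*and suffices if the left side is at least $(1+\epsilon)\mu^*$.*

*(b) Let $r>\kappa+1$. There are constants $c_1,c_2>0$ such that radius $r$ fails if $m^k\le c_1\log^{(r-h)}n$ and suffices if $m^k\ge c_2\log^{(r-h)}n$.*

The theorems are proved in Sections V and VI. All the sufficiency statements use the following algorithm.

### A. Algorithm AttrLocal

For a user neighbor $u$ of $i$, the *branch* of $i$ at $u$ is the radius-$(r-1)$ view of $u$ after $i$ is deleted.

- **Input:** The pair $(G_1,G_2')$, the radius $r$, and thresholds $T$ and $W_0$.
- **Step 1: Compare branches.** Call a branch of $i$ in $G_1$ and a branch of $j$ in $G_2'$ *compatible* if both are trees with at most $\Delta$ children per vertex and their likelihood ratio $L_{r-1}$ is at least $T$.
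- **Step 2: Count compatible branches.** Let $W_{ij}$ be the size of a maximum matching between compatible branches of $i$ and $j$. Give $(i,j)$ score $1$ if $W_{ij}\ge W_0$, and score $0$ otherwise.
- **Output:** A maximum-weight assignment.

We take $W_0=\lceil\delta\log n\rceil$ for a small constant $\delta>0$. The proofs specify $T$ and show that the maximizer is unique w.h.p.

**Remark 1 (Complexity).** Dynamic programming over subsets of one bag evaluates (5) in $O(\Delta^22^\Delta)$ arithmetic operations. By (6), the algorithm uses $mn^{O(1)}$ operations. The exponent depends on $\lambda$ and $s_{\rm u}$.

## IV. Discussion

### A. Comparison to AttrRich and AttrSparse

The radius-one lower bounds apply to AttrRich with any choice of its thresholds. Give $(i,j)$ the score $n^3\mathbf 1\{(i,j)\text{ is an anchor}\}$ plus the number of anchor pairs among their neighbors. This is a function of radius-one views. Whenever AttrRich returns $\Pi^*$, that permutation is the unique maximizer.

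For slowly vanishing $q$, Theorem 1 lowers the right side of (1) to $(1+\epsilon)\log\log n$ using one hop. No radius-one algorithm reaches $(1-\epsilon)\log\log n$.

For $q=n^{-b}$ with fixed $b>0$, Theorem 2 puts the radius-one boundary at
$$nps_{\rm u}^2\big(1-e^{-mqs_{\rm a}^2}\big)=\log n.$$
Here every positive constant value of $mqs_{\rm a}^2$ satisfies (1). So part of the feasible region of AttrSparse is out of reach of radius one. Radius two already suffices when $mqs_{\rm a}^2$ is a large enough multiple of $1/\log n$.

### B. Specialization to seeded graph alignment

As in [1], take $q=p$ and $s_{\rm a}=s_{\rm u}$, and regard the attributes as seeds; see [17] for algorithms of growing radius. A view records the seeds adjacent to its users but does not explore through them. Theorem 2(a) gives the sharp threshold
$$m=\frac{n}{(\lambda\log n)^r}\log\frac{\lambda}{\lambda-1}.$$

### C. Scope of the lower bounds

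The lower bounds use no complexity assumption, but they concern a fixed radius. They do not settle the question in [1] of whether all polynomial-time algorithms fall short of the information-theoretic limit. We also do not treat $\lambda=1$, denser graphs, the exceptional values of $\kappa$, or the range of $q$ between the two theorems.

## V. Proof of Theorem 1

An anchor must stand out among $n$ candidates. Our first lemma shows that a neighbor only has to stand out among about $\log n$, and that this must happen for more than a $1/\lambda$ fraction of the common neighbors.

**Lemma 1.** *(a) If $\liminf P_{r-1}(L_{r-1}\ge T)>1/\lambda$ for some $T=\omega(\log n)$, then AttrLocal with this $T$ and a small enough $\delta$ achieves exact alignment w.h.p.*

*(b) If $\limsup P_{r-1}(L_{r-1}>T)<1/\lambda$ for some $1\le T=o(\log n)$, then radius $r$ fails.*

The second lemma expresses the fact that each hop exponentiates $J_t$.

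**Lemma 2.** *(a) If $J_t(d)\ge20s^{-2}\log^{(r-t)}n$ for some $0\le t\le r-2$, then radius $r$ suffices.*

*(b) If $m+J_t(d^{r-t})=o(\log^{(r-t)}n)$ for some $0\le t\le r-1$, then radius $r$ fails.*

The sharp constants come from the first hop.

**Lemma 3.** *Suppose $m\to\infty$ and $m\log(1/q)=o(\log d)$. Let $v=-\sum_{A\subseteq[m]}\log(1-s^2\rho^{2|A|})$. Then:*

1. *$v\sim s^2(1+\rho^2)^m$;*
2. *$(\log L_1)/v\to1/2$ in probability under $P_1$;*
3. *$J_1(T)\le e^{(1+o(1))v}$ for all $T$;*
4. *if $v=o(\log d)$, then $J_1(d)\ge e^v/40$ for large $n$.*

We now prove the theorem. By monotonicity, take $m$ to be the largest integer with $\Gamma_r\le1-\epsilon$, or the smallest with $\Gamma_r\ge1+\epsilon$. Then $\Gamma_r=\Theta(1)$ and $m\to\infty$. For $r\ge2$ we have $m=O(\log^{(3)}n)$, so Lemma 3 applies.

- **$r=1$.** The variable $\log L_0$ is a sum of $m$ independent terms of mean $I$. A term equals $\log(1/q)$ with probability $qs_{\rm a}^2$, is $O(1)$ with probability $O(q)$, and is $O(q)$ otherwise. The variance of the sum is therefore $O(mI\log(1/q))=o((\log\log n)^2)$. Hence $L_0=(\log n)^{\Gamma_1+o(1)}$ w.h.p. Apply Lemma 1 with $T=(\log n)^{1\pm\epsilon/2}$.

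- **$r=2$.** Lemma 3 gives $L_1=(\log n)^{\Gamma_2+o(1)}$ w.h.p. Apply Lemma 1 in the same way.

- **$r\ge3$.** Now $v\sim\Gamma_r\log^{(r)}n=o(\log d)$. By Lemma 3, both $J_1(d)$ and $J_1(d^{r-1})$ equal $(\log^{(r-1)}n)^{\Gamma_r+o(1)}$. Apply Lemma 2 with $t=1$. ∎

## VI. Proof of Theorem 2

Let $\mu_t=mqs_{\rm a}^2(ds^2)^t$. This is asymptotically the expected number of user–attribute edges shared by the two views under $P_t$.

**Lemma 4.** *Fix integers $t,j\ge0$, and suppose $m\to\infty$ and $\mu_t=O(1)$. For all $T>0$,*
$$P_t(L_t\ge T)\ge(1-o(1))\,\mathsf P(\mathrm{Poi}(\mu_t)\ge j)-O\big(T(\mu_t^2/m)^j\big),\tag{7}$$
$$P_t(L_t>T)\le\mathsf P(\mathrm{Poi}(\mu_t)>j)+o(1)+O\big(\sqrt{m^j/T}\big),\tag{8}$$
$$J_t(T)=O\big(m^j+T\mu_t^{j+1}+Tn^{-9}\big).\tag{9}$$
*The implied constants depend only on $t,j$, the constants in (2), and an upper bound on $\mu_t$.*

The next lemma shows that rare pairs with very large likelihood ratio are not exponentiated at the next hop.

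**Lemma 5.** *Let $T\ge1$ and $0<T_1\le dT$, and suppose $\eta:=dJ_t(T_1)/T_1\le1$. For every integer $b\ge0$,*
$$J_{t+1}(T)\le(1+2^m)\Big[2J_t(dT)+2T\eta^{b+1}+e^4\big(1+J_t(dT)\big)^b e^{2K(J_t(T_1)+1)}\Big].$$

The assumption on $\kappa$ gives $(k+1)\gamma>1$, and also $k\gamma<1$ when $k\ge1$.

***Part (a).*** Here $h=r-1$. By monotonicity, assume $\mu_h\to(1\pm\epsilon)\mu^*$. Then $\log m/\log d\to\gamma$, so $m^k=o(d)$ and $m^{k+1}=\omega(d)$.

For the plus sign, use (7) with $j=k+1$ and $T=\sqrt{dm^{k+1}}$, followed by Lemma 1(a). For the minus sign, use (8) with $j=k$ and $T=\sqrt{dm^k}$, followed by Lemma 1(b).

***Part (b).*** Here $h\le r-2$, $0<\gamma<1$ and $k\ge1$. By monotonicity, assume $m^k\sim c\log^{(r-h)}n$ for a constant $c>0$. Then $m=d^{o(1)}$ and $\mu_h=d^{-\gamma+o(1)}$. No implied constant below depends on $c$.

For sufficiency, take $T=c'(m/\mu_h)^k=d^{k\gamma+o(1)}\le d$. If the constant $c'$ is small enough, (7) with $j=k$ gives $P_h(L_h\ge T)=\Omega(\mu_h^k)$. Hence $J_h(d)=\Omega(m^k)$, and Lemma 2(a) applies when $c$ is large.

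For failure, choose $a\in(0,1)$ with $1+a<(k+1)\gamma$. Put $T_1=d^{1+a}$ and $T=d^{r-h-1}$. By (9) with $j=k$,
$$J_h(T_1)=O(m^k),\qquad \eta=dJ_h(T_1)/T_1\le d^{-a+o(1)}.$$
By (9) with a fixed $j$ such that $(j+1)\gamma>r$, we also have $J_h(dT)\le m^{O(1)}$. Lemma 5, with $a(b+1)>r$, now gives
$$J_{h+1}(d^{r-h-1})\le e^{O(m^k)}.$$
When $c$ is small, this is at most $(\log^{(r-h-1)}n)^{1/2}$. Lemma 2(b) applies with $t=h+1$. ∎

## VII. Proof of Lemmas

We begin with three technical lemmas. Call a rooted tree *bounded* if every vertex has at most $\Delta$ children. A Galton–Watson tree of fixed depth is bounded except with probability $n^{-9}$.

**Lemma 6.** *Fix $t$. Take $\ell\le\log^2n$ distinct vertices of an Erdős–Rényi graph with edge probability $p$ on $n'\in\{n-2,n-1,n\}$ vertices. Let $\tau_1,\dots,\tau_\ell$ be bounded trees of depth at most $t$. The probability that the radius-$t$ balls around these vertices are disjoint and induce $\tau_1,\dots,\tau_\ell$ is, uniformly, $1+o(1)$ times the probability of these shapes under independent Galton–Watson trees.*

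*Proof.* Let the trees have $V=(\log n)^{O(1)}$ vertices in total, of which $V_0$ have depth less than $t$. Let $A$ be the product of their numbers of rooted automorphisms. With falling factorials, the two probabilities are
$$A^{-1}(n'-\ell)_{V-\ell}\,p^{V-\ell}(1-p)^{nV_0+O(V^2)}\qquad\text{and}\qquad A^{-1}d^{V-\ell}e^{-dV_0}.$$
Their ratio is $1+n^{-1+o(1)}$ at most and $1-n^{-1+o(1)}$ at least. ∎

**Lemma 7.** *Let $P$ have both marginals $\nu$, and let $0\le\tilde L\le L$ with $\mathsf E_Q\tilde L^2<\infty$. Form two bags from independent finite Poisson processes: pairs of intensity $w=ds^2\tilde LQ$, and private items of intensity at least $ds(1-s)\nu$ on each side. Let $\alpha_1,\alpha_2$ be the total intensities of the bags. Let $\sigma_1,\sigma_2,\dots$ be the singular values of $S(x,y)=w(x,y)/\sqrt{\alpha_1(x)\alpha_2(y)}$. The law $P'$ of the bags satisfies*
$$\chi(P')=\prod_i(1-\sigma_i^2)^{-1}\le\exp\big(K\,\mathsf E_Q\tilde L^2\big).$$

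*Proof.* The marginals of $w$ are at most $s\alpha_1$ and $s\alpha_2$, so Cauchy–Schwarz gives $\sigma_i\le s$. Also $\sum\sigma_i^2\le s^2(1-s)^{-2}\mathsf E_Q\tilde L^2$. The inequality therefore follows from the identity.

For finitely supported $g$, put $e_g=e^{-\sum_x\alpha_1(x)g(x)}\prod(1+g(x))$, with the product over the first bag. Define $e'_{g'}$ likewise for the second bag. The Poisson chaos decomposition [18, Ch. 18] identifies $L^2$ of a bag with the symmetric Fock space over $L^2(\alpha_i)$. It sends these functions to exponential vectors, whose span is dense. The Poisson generating functional gives
$$\mathsf E[e_ge'_{g'}]=\exp\Big(\sum_{x,y}w(x,y)g(x)g'(y)\Big).$$
So the bounded bilinear form $(F,F')\mapsto\mathsf E[FF']$ is the direct sum of the symmetric tensor powers of $S$. Its singular values are the monomials in the $\sigma_i$, and its squared Hilbert–Schmidt norm is $\prod(1-\sigma_i^2)^{-1}$. In the bases of normalized point indicators, the same quantity is $\chi(P')$. ∎

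**Lemma 8.** *Suppose $P\le AP'+R$, where $P'$ has the same marginals as $P$ and $R$ is a measure of mass at most $\varepsilon$. Then*
$$P(L>T)\le\varepsilon+A\sqrt{\chi(P')/T},\qquad J(T)\le2\varepsilon T+A^2\chi(P').$$

*Proof.* Cauchy–Schwarz gives $\mathsf E_{P'}F\le\sqrt{\chi(P')\mathsf E_QF^2}$. Taking $F=\mathbf 1\{L>T\}$ and using (3) proves the first bound. Taking $F=\min(L,T)$ and using (4) gives $J(T)\le\varepsilon T+A\sqrt{\chi(P')J(T)}$, which implies the second. ∎

### A. Proof of Lemma 1(a)

Let $G$ be the base graph on the users. Let $\mathcal R$ be the event that its degrees are at most $\Delta$ and every ball of radius $3r+1$ contains at most one cycle. A ball with two cycles contains a subgraph on $O(r)$ vertices with more edges than vertices. The expected number of such subgraphs is $d^{O(1)}/n$, so $\mathcal R$ holds w.h.p.

Fix $i,j$, possibly equal, and let $H$ be induced by the union of their radius-$r$ balls. Call an edge at $i$ or $j$ *clean* if it leads to a component of $H-\{i,j\}$ that is a tree attached to $\{i,j\}$ by that edge alone.

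On $\mathcal R$, identifying $i$ with $j$ turns $H$ into a connected multigraph of cycle rank at most two. A component with $a$ attaching edges that are not clean contributes at least $\max(1,a-1)\ge a/2$ to this rank. An edge $ij$ contributes one. So all but at most four branches of $i$ and $j$ start with clean edges. The clean branches are determined by disjoint radius-$(r-1)$ balls of $G-\{i,j\}$, each a bounded tree.

*False pairs.* Let $i\ne j$ and $\ell=W_0-4$. On $\mathcal R$, the event $W_{ij}\ge W_0$ yields $\ell$ compatible pairs of branches in $2\ell$ disjoint balls. For independent Galton–Watson trees these pairs are independent with law $Q_{r-1}$, and each is compatible with probability at most $1/T$. Lemma 6 and a union bound give
$$\mathsf P(W_{ij}\ge W_0,\ \mathcal R)\le\frac{n^{2\ell}}{\ell!}\,p^{2\ell}\cdot2T^{-\ell}\le2\Big(\frac{ed^2}{T\ell}\Big)^{\ell}=n^{-\omega(1)}.$$

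*True pairs.* Choose constants $\beta,x\in(0,1)$ with $\beta<\liminf P_{r-1}(L_{r-1}\ge T)$ and $\lambda(\beta-x)>1$. User $i$ has $D\sim\mathrm{Binom}(n-1,ps^2)$ neighbors common to both graphs. If $W_{ii}<W_0$ and $\mathcal R$ holds, then all but at most $W_0+4$ of them are clean and have $L_{r-1}<T$. By Lemma 6, the conditional probability of this event given the edges at $i$ is at most
$$2\sum_{a\le W_0+4}\binom Da(1-\beta)^{D-a}\le2x^{-W_0-4}(1-\beta+x)^D.$$
Its expectation is at most $n^{\delta\log(1/x)-\lambda(\beta-x)+o(1)}$, which is $o(1/n)$ for small $\delta$.

Thus w.h.p. the pairs with score $1$ are exactly the true pairs. ∎

### B. Proof of Lemma 1(b)

We show that polynomially many users have no informative common neighbor, and that every score confuses some two of them.

*Removing the informative pairs.* In $\mathsf BP_{r-1}$, split the pair process according to
$$L_{r-1}=\min(L_{r-1},T)+(L_{r-1}-T)_+.$$
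By (4) and the hypothesis, the second process is empty with probability $\xi\ge n^{-1+c}$ for a constant $c>0$. Conditioning on this event gives $P_r\ge\xi P'$, where $P'=P_0\otimes P'_{\mathsf B}$. Lemma 7 gives $\chi(P'_{\mathsf B})\le e^{KT}$.

By (3) and (6), for large $n$,
$$P_0(L_0>dT)\le P_{r-1}(L_{r-1}>T)+1/d\le1/\lambda.$$
Let $L'$ be the likelihood ratio of $P'$ against its own marginals. By independence and Markov's inequality,
$$P'(L'\le\Lambda)\ge c_0:=\frac{1-1/\lambda}{2},\qquad\Lambda:=2dTe^{KT}=n^{o(1)}.$$

*One transposition.* Fix any score $f$. Let $(U,V)$ and $(U',V')$ be independent with law $P'$, and let $\theta$ be the probability that
$$f(U,V')+f(U',V)\ge f(U,V)+f(U',V').\tag{10}$$
Put $M=L'\mathbf 1\{L'\le\Lambda\}$. Against the product of its four marginals, the quadruple has density at least
$$\Lambda^{-2}M(U,V)M(U',V')M(U,V')M(U',V).$$
Two applications of Cauchy–Schwarz show that this function has integral at least $\Lambda^{-2}c_0^4$. It is symmetric in $V$ and $V'$, so at least half of its integral lies on the event (10). Hence $\theta\ge c_0^4/(2\Lambda^2)=n^{-o(1)}$.

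*Many transpositions.* If the radius-$r$ base ball of $i$ is a bounded tree, mark $i$ with probability $\xi P'(U_i,V_i)/P_r(U_i,V_i)$, using independent coins. Let $Z$ count the ordered pairs of marked users whose balls are disjoint and whose views satisfy (10). Set $Z=0$ if some base degree exceeds $\Delta$, an event of probability at most $n^{-9}$. Lemma 6 gives
$$\mathsf EZ=(1+o(1))(n\xi)^2\theta+O(n^{-7})\to\infty.$$

The variable $Z^2$ counts quadruples $(i,j,i',j')$. By Lemma 6, those with four disjoint balls contribute at most $(1+o(1))(n\xi)^4\theta^2$ in expectation.

In any other quadruple, choose a maximal subfamily with disjoint balls that contains $i$ and $j$. It has two or three members, and each remaining user is within distance $2r$ of one of them. By Lemma 6 and the degree bound, these quadruples contribute at most $(\log n)^{O(1)}(n\xi)^3=o((\mathsf EZ)^2)$.

Chebyshev's inequality gives $Z\to\infty$ in probability, uniformly in $f$. If the identity is a maximizer, then so are at least $Z/2$ transpositions. The algorithm therefore succeeds with probability $o(1)$. ∎

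### C. Proof of Lemma 2(a)

We first show that
$$J_t(d)\to\infty\quad\Longrightarrow\quad\log L_{t+1}\ge s^2J_t(d)/10\ \text{ w.h.p. under }P_{t+1}.\tag{11}$$
Write $L=L_t$ and $J=J_t(d)$, and let $X,Y$ be independent with the marginal law $\nu$ of $P_t$. For $a\ge-1$, put $\phi(a)=\min(a,2)$ and $\psi(a)=a\phi(a)$. Given bags $\mathbf x,\mathbf y$, define
$$g(y)=\frac1d\sum_{x\in\mathbf x}L(x,y)-s,\qquad F=ds\,\mathsf E_Y\psi(g(Y)),$$
$$\Sigma=\sum_{y\in\mathbf y}\phi(g(y))-ds\,\mathsf E_Y\phi(g(Y)).$$

We use two facts about a Poisson process $\mathbf x$ of intensity $\alpha$ [18]. Writing $D_x$ for the effect of adding a point at $x$, the Mecke equation and the Poincaré inequality give
$$\mathrm{Cov}\Big(\sum_{x\in\mathbf x}u(x),\,\Phi\Big)=\sum_x\alpha(x)u(x)\,\mathsf ED_x\Phi,\qquad \mathrm{Var}\,\Phi\le\sum_x\alpha(x)\,\mathsf E(D_x\Phi)^2.$$

*The size of $F$.* For each $y$, the variable $g(y)$ has mean zero and is at least $-s$. Hence $\mathsf P(g(y)\le1)\ge1/2$. With $L=L(X,y)$, the Mecke equation gives
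$$\mathsf E\psi(g(y))=s\,\mathsf E\big[L\,\{\phi(g(y)+L/d)-\phi(g(y))\}\big]\ge\tfrac s2\,\mathsf E[L\min(L/d,1)].$$
Therefore $\mathsf EF\ge s^2J/2$.

For $a\ge-1$ and $u\ge0$, we have $|\psi(a+u)-\psi(a)|\le2u(|\phi(a)|+2\min(u,1))$. Since $\mathsf E_YL(x,Y)=1$, Jensen's inequality gives
$$(D_xF)^2\le8\,\mathsf E_Y\big[L(x,Y)\{\phi(g(Y))^2+4\min(L(x,Y)/d,1)\}\big].$$
As $\phi^2\le\psi$, the Poincaré inequality yields $\mathrm{Var}\,F\le8\mathsf EF+32J=O(\mathsf EF)$. So $F/\mathsf EF\to1$ in probability.

*Correlated bags.* Given $\mathbf x$, each of its items independently produces a partner with probability $s$. Together with the private items, $\mathbf y$ has conditional mean intensity $ds(1+g)\nu$. Hence
$$\mathsf E[\Sigma\mid\mathbf x]=F,\qquad \mathrm{Var}(\Sigma\mid\mathbf x)\le ds\,\mathsf E_Y[(1+g)\phi(g)^2]\le3F.$$
So $\Sigma/F\to1$ in probability.

*Independent bags.* Since $e^u-1-u\le u^2$ for $u\le1$, we have $\mathsf E[e^{\Sigma/2}\mid\mathbf x]\le e^{F/4}$. Thus $H=e^{\Sigma/2-F/4}$ has mean at most one under $Q_{t+1}$. Under $P_{t+1}$, we have shown that $\log H\ge(s^2/8-o(1))J$ w.h.p. Now (3) proves (11).

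Under the hypothesis of the lemma, (11) gives $L_{t+1}\ge(\log^{(r-t-1)}n)^2$ w.h.p. If $t=r-2$, apply Lemma 1(a) with $T=\log^2n$. Otherwise $J_{t+1}(d)\ge\frac12(\log^{(r-t-1)}n)^2$, and we repeat the argument at $t+1$. ∎

### D. Proof of Lemma 2(b)

Let $J_{\mathsf B}$ refer to $\mathsf BP_t$. Since $\min(ab,T)\le(1+a)\min(b,T)$ and $\chi(P_0)\le2^m$, equation (6) gives
$$J_{t+1}(T)\le(1+2^m)J_{\mathsf B}(T).\tag{12}$$

Delete from $\mathsf BP_t$ the pair process corresponding to $(L_t-dT)_+$. By (4), its total intensity is at most $J_t(dT)/T$. Restore the marginals by adding independent private items, and call the resulting law $P'$.

The total variation distance between $P'$ and $\mathsf BP_t$ is at most $3J_t(dT)/T$. Lemma 7 gives $\chi(P')\le e^{KJ_t(dT)}$. Lemma 8 and (12) then give
$$J_{t+1}(T)\le7(1+2^m)e^{KJ_t(dT)}.$$

Taking $T=d^{r-t-1}$ shows that the hypothesis at $t\le r-2$ implies the hypothesis at $t+1$. Hence $J_{r-1}(d)=o(d)$. By (4), $P_{r-1}(L_{r-1}>T)\to0$ for $T=\sqrt{d(1+J_{r-1}(d))}=o(d)$. Lemma 1(b) applies. ∎

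### E. Proof of Lemma 3

For $\mathsf BP_0$, the singular values in Lemma 7 are $\sigma_A=s\rho^{|A|}$, $A\subseteq[m]$. Therefore
$$v=s^2(1+\rho^2)^m+O\big((1+\rho^4)^m\big),\qquad J_1(T)\le\chi(P_1)=(1+\rho^2)^me^v.$$
This proves claims 1 and 3.

*Gaussian approximation.* Represent each bag by its $2^m$ counts, and add an independent uniform variable on $(-\frac12,\frac12)$ to each count. Rounding undoes this operation, so $L_{\mathsf B}$ is unchanged. We use two standard estimates, valid for all $a>0$ with an absolute constant $C$.

- A $\mathrm{Poi}(a)$ variable can be coupled with an $N(a,a)$ variable at expected distance at most $C$ [19].
- A $\mathrm{Poi}(a)$ variable plus an independent uniform variable is within total variation distance $C/\sqrt a$ of $N(a,a)$ [20].

Every private count has mean at least $\alpha=ds(1-s)(qs_{\rm a})^m=d^{1-o(1)}$. Use the second estimate to replace the $2^{m+1}$ smoothed private counts by Gaussians. Use the first to couple the $4^m$ pair counts with Gaussians. Shifting a Gaussian of variance at least $\alpha$ by $u$ costs at most $|u|/\sqrt\alpha$ in total variation. So the smoothed bags are within distance
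$$\varepsilon=O(4^m/\sqrt\alpha)\le d^{-1/2+o(1)}$$
of a Gaussian pair with canonical correlations $\sigma_A$.

If two densities are at total variation distance at most $\varepsilon$, their ratio lies in $[1/2,2]$ except with probability $3\varepsilon$. Apply this to the joint law and to both marginals. It follows that $L_{\mathsf B}$ can be coupled with the Gaussian likelihood ratio $L_{\rm G}$ so that $L_{\mathsf B}/L_{\rm G}\in[1/8,8]$ except with probability $10\varepsilon$.

*The Gaussian likelihood ratio.* Diagonalizing each bivariate normal gives, under the correlated law,
$$\log L_{\rm G}=\frac v2+\sum_A\frac{\sigma_A}2\big(Z_A^2-Z_A'^2\big),$$
where the $Z_A,Z_A'$ are independent standard normals. Its variance is at most $v$. Also $\log L_0=o(v)$ w.h.p., by (3) and Markov's inequality. This proves claim 2.

For $1\le a<1/s$,
$$\mathsf EL_{\rm G}^a=\prod_A(1-\sigma_A^2)^{-a/2}(1-a^2\sigma_A^2)^{-1/2}.$$
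This equals $e^v$ at $a=1$, and is $e^{O(v)}$ for a fixed $a\in(1,1/s)$. If $v=o(\log d)$, then
$$\mathsf E\min(L_{\rm G},d^{1/4})\ge e^v-e^{O(v)}d^{-(a-1)/4}=e^v-o(1).$$
Since $\varepsilon d^{1/4}\to0$, the coupling gives $J_{\mathsf B}(d)\ge e^v/8-o(1)$. Finally, $P_0(L_0\ge1/2)\ge1/2$ by (3), so $J_1(d)\ge J_{\mathsf B}(d)/4$. This proves claim 4. ∎

### F. Proof of Lemma 4

Generate $P_t$ from a base tree, and let $N$ be the number of its vertices that appear in both views. Since $ds^2\to\infty$, Chebyshev's inequality applied to each generation gives $N/(ds^2)^t\to1$ in probability. A bounded tree of depth $t$ has $O(d^t)$ vertices.

*Proof of (7).* Let $\mathcal A$ be the event that both views are bounded and at least $j$ attributes occur in both. Under $Q_t$, given bounded shapes, each attribute independently occurs in both with probability $O((qd^t)^2)=O((\mu_t/m)^2)$. Hence $Q_t(\mathcal A)=O((\mu_t^2/m)^j)$.

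Under $P_t$, given the subsampled base tree, the number of attributes retained on both sides at some common vertex is $\mathrm{Binom}(m,1-(1-qs_{\rm a}^2)^N)$. Its mean is $(1+o(1))\mu_t$ w.h.p. Thus
$$P_t(\mathcal A)\ge(1-o(1))\,\mathsf P(\mathrm{Poi}(\mu_t)\ge j).$$
Now use $P_t(L_t\ge T)\ge P_t(\mathcal A)-TQ_t(\mathcal A)$.

*Proof of (8) and (9).* We compare with a model whose attributes are much less correlated. Let $\mathsf p$ be the joint law of the two indicators of one user–attribute edge, and let $\mathsf q$ be the product of its marginals. Replace $\mathsf p$ by
$$\mathsf p'=z\mathsf p+(1-z)\mathsf q,\qquad z=m^{-1/2}.$$
The resulting tree law $P'_t$ has the same marginals as $P_t$. We have $\chi(P_0')=(1+\rho^2/m)^m\le e$. By (6) and Lemma 7, $\chi(P'_{i+1})\le\exp(1+K\chi(P'_i))$. Hence $\chi(P'_t)=O(1)$.

The ratio $\mathsf p/\mathsf p'$ is at most $1/z$ at $(1,1)$, at most $1$ at $(0,1)$ and $(1,0)$, and at most $1+4qs_{\rm a}^2$ at $(0,0)$. Let $C$ count the entries $(1,1)$ at common vertices. Given $N$, it has law $\mathrm{Binom}(mN,qs_{\rm a}^2)$.

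If the base tree is bounded and $C\le j$, the product of these ratios over the common vertices is at most
$$z^{-j}e^{4mqs_{\rm a}^2N}=O(m^{j/2}).$$
Everything else in the two views has the same conditional law in both models. So $P_t\le O(m^{j/2})P'_t+R$, where the mass of $R$ is the probability of the complementary event. This mass is at most $O(\mu_t^{j+1})+n^{-9}$, and also at most $\mathsf P(\mathrm{Poi}(\mu_t)>j)+o(1)$. Lemma 8 gives both bounds. ∎

### G. Proof of Lemma 5

Write $L_t=L^{\rm low}+L^{\rm mid}+L^{\rm top}$, where $L^{\rm low}=\min(L_t,T_1)$ and $L^{\rm top}=(L_t-dT)_+$. Split the pair process of $\mathsf BP_t$ accordingly. By (4), the top process has total intensity at most $J_t(dT)/T$. The middle and top processes together have total intensity at most $\eta$. So there is no top pair and there are at most $b$ middle pairs, except with probability
$$\varepsilon\le J_t(dT)/T+\eta^{b+1}.$$

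Define $P'$ by deleting the top process, multiplying the middle intensity by $z=(1+J_t(dT))^{-1/2}$, and adding independent private items to restore the marginals. These additional items have total intensity at most $2\eta\le2$, so none appears with probability at least $e^{-2}$. On configurations with at most $b$ middle pairs, the original middle process has density at most $z^{-b}$ against the thinned one. Therefore
$$\mathsf BP_t\le e^2z^{-b}P'+R,$$
where $R$ has mass at most $\varepsilon$.

By (4),
$$\mathsf E_{Q_t}(L^{\rm low}+zL^{\rm mid})^2\le2J_t(T_1)+2z^2J_t(dT)\le2J_t(T_1)+2.$$
Lemma 7 gives $\chi(P')\le e^{2K(J_t(T_1)+1)}$. Lemma 8 and (12) complete the proof. ∎

## References

[1] Z. Wang, N. Zhang, W. Wang, and L. Wang, "On the feasible region of efficient algorithms for attributed graph alignment," arXiv:2201.10106.

[2] N. Zhang, Z. Wang, W. Wang, and L. Wang, "Attributed graph alignment," arXiv:2102.00665.

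[3] Z. Wang, W. Wang, and L. Wang, "Efficient algorithms for attributed graph alignment with vanishing edge correlation," *COLT*, 2024.

[4] D. Huang, C. Tian, and P. Yang, "Attributed network alignment: Statistical limits and efficient algorithm," arXiv:2604.04365.

[5] M. H. Ahmad Yarandi and L. Ganassali, "Sharp statistical thresholds for attributed Gaussian graph matching," arXiv:2603.23305.

[6] C. Mao, Y. Wu, J. Xu, and S. H. Yu, "Random graph matching at Otter's threshold via counting chandeliers," *STOC*, 2023.

[7] J. Cheng, Z. Wang, and L. Ying, "Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing," arXiv:2611.02281.

[8] J. Ding, H. Du, and Z. Li, "Low-degree hardness of detection for correlated Erdős–Rényi graphs," arXiv:2311.15931.

[9] Z. Li, "Computational lower bounds for correlated random graphs via algorithmic contiguity," arXiv:2502.09832.

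[10] J. Ding, Z. Ma, Y. Wu, and J. Xu, "Efficient random graph matching via degree profiles," *Probab. Theory Related Fields*, 2021.

[11] C. Mao, M. Rudelson, and K. Tikhomirov, "Random graph matching with improved noise robustness," *COLT*, 2021.

[12] L. Ganassali, M. Lelarge, and L. Massoulié, "Correlation detection in trees for planted graph alignment," arXiv:2107.07623.

[13] L. Ganassali, L. Massoulié, and G. Semerjian, "Statistical limits of correlation detection in trees," arXiv:2209.13723.

[14] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, 2005.

[15] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions," arXiv:2503.14619.

[16] D. Cullina, P. Mittal, and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829.

[17] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics," *Random Structures & Algorithms*, 2020.

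[18] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, 2010.

[20] F. Ouimet, "On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators," *J. Math. Anal. Appl.*, 2021.
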